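\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\PC}{\mathcal{P}}
\newcommand{\QC}{\mathcal{Q}}
\newcommand{\OPT}[1]{\mathit{OPT}_{\mathit{#1}}}
\DeclareMathOperator{\Trace}{Trace}
\DeclareMathOperator{\sign}{sign}

\title{Short proofs of the conic relaxation bounds\\ for equal deployment problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract:}
The equal deployment (ED) problem of tree breeding asks for a fixed number of
genotypes with the largest genetic gain under a convex quadratic bound on their
coancestry. Safarina, Moriguchi, Mullin and Yamashita (2017) proved two main
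results on its conic relaxations. They ordered the optimal values of the
semidefinite (SDP), second-order cone (SOCP) and linear (LP) programming
relaxations, and they bounded from both sides the expected objective value of a
randomized algorithm that rounds the SDP solution.

We give short, self-contained proofs of both results. For the ordering, one
explicit sign matrix replaces a sequence of auxiliary LP problems. For the
randomized algorithm, Tseng's theorem on nonconvex quadratic optimization turns
out to be unnecessary: the two bounds are the same scalar inequality, read at an
angle and at its supplement. The shorter proof also raises the constant in the
lower bound from $2/\pi\approx0.637$ to the Goemans--Williamson constant
$0.878\ldots$, which is the best possible.

\medskip
\noindent\textbf{Keywords:} Conic relaxation, Randomized rounding, Equal
deployment problem, Tree breeding.

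\smallskip
\noindent\textbf{MSC classification:} 90C11 Mixed integer programming,
90C22 Semidefinite programming, 90C59 Approximation methods and heuristics.

\section{Introduction}

A breeder who selects genotypes must weigh genetic gain against the loss of
diversity. Meuwissen~\cite{Meuwissen} modeled this choice with a quadratic
constraint on group coancestry. For continuous contributions, Pong-Wong and
Woolliams~\cite{PongWong} solved the model by SDP, and Yamashita et
al.~\cite{YMS} obtained a much faster SOCP formulation.

When exactly $N$ out of $Z$ candidates must contribute in equal shares, the model
becomes the equal deployment (ED) problem
\begin{equation}\label{eq:ED}
\begin{array}{lclcl}
\OPT{ED}&:=&\max&:&g^Tx\\
&&\mbox{subject to}&:&x^TAx\le2\theta,\quad e^Tx=1,\quad l\le x\le u,\\
&&&&x_1,\ldots,x_Z\in\{0,1/N\}.
\end{array}
\end{equation}
Here $g\in\R^Z$ lists the breeding values, the Wright numerator matrix $A$ is
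symmetric and positive definite, $\theta>0$ is the permitted coancestry, $e$ is
the all-ones vector, and $l,u\in\R^Z$ bound the contributions. Mullin and
Belotti~\cite{MB} treated this problem by branch-and-bound, and polyhedral methods
for it were developed in~\cite{SMY}.

The analysis of relaxations of \eqref{eq:ED} draws on another line of work.
Goemans and Williamson~\cite{GW} rounded the SDP relaxation of the max-cut problem
with a random hyperplane and obtained the approximation factor
\begin{equation}\label{eq:alpha}
\alpha:=\min_{0<\varphi\le\pi}\ \frac2\pi\,\frac{\varphi}{1-\cos\varphi}
=0.87856\ldots.
\end{equation}
Nesterov~\cite{Nesterov}, Ye~\cite{Ye} and Tseng~\cite{Tseng} extended the method
to increasingly general quadratic problems, with the smaller constant $2/\pi$. The
factor $\alpha$ is known to survive for certain subclasses; see Xu and
Zhang~\cite{XZ}.

Safarina, Moriguchi, Mullin and Yamashita~\cite{SMMY} introduced SDP, SOCP and LP
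relaxations of \eqref{eq:ED}. Their two main theoretical results are an ordering
of the optimal values \cite[Lemma~2.3]{SMMY} and a two-sided bound for hyperplane
rounding \cite[Lemma~3.2]{SMMY}. To compare the SOCP and LP values, they pass
through four auxiliary LP problems. To obtain the lower bound for the rounding,
they rewrite the problem in Tseng's general form, apply \cite[Theorem~2]{Tseng}
(quoted as their Theorem~3.1), and solve an auxiliary SDP problem with an appeal
to matrix completion. We know of no later simplification of these proofs.

In this paper, we prove both results in full without these tools. The main point
is that the objective function is linear, so the rounding can be analyzed one
coordinate at a time, and in a single coordinate the lower bound is the mirror
image of the upper bound. The ingredients of this argument are due to Goemans and
Williamson~\cite{GW}: the probability that a hyperplane separates two vectors, and
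the passage to the supplementary angle, which they used for negative edge weights.
The first ingredient already gives the upper bound in~\cite{SMMY}. Our observation
is that the second makes the separate proof of the lower bound unnecessary and
improves its constant.

Section~2 sets up the relaxations and orders their optimal values, and Section~3
treats the randomized algorithm. Section~4, which the proofs do not need, shows
that the constant $\alpha$ is sharp and evaluates the improved bound. Section~5
concludes.

\subsection{Notation}
The length of the all-ones vector $e$ is determined by the context. For $C$ and
$Y$ in the space $\Sym^n$ of symmetric $n\times n$ matrices, we write
$C\bullet Y:=\sum_{i,j}C_{ij}Y_{ij}$, and $Y\succeq C$ if $Y-C$ is positive
semidefinite. An infeasible maximization problem has the value $-\infty$.

\section{Conic relaxations and their strength}

We begin with the formulation of~\cite{SMMY}. Assume that the bounds
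$l\le x\le u$ allow each $x_i$ at least one of the values $0$ and $1/N$. Let $F$
be the set of indices for which they allow only one value, $c_i$, and let $V$ be
the set of the other indices. We number the candidates so that
$V=\{1,\ldots,n\}$ and $g_1\ge\cdots\ge g_n$. The number of genotypes still to be
chosen is the integer $k:=N(1-e^Tc_F)$. We assume $n\ge1$ and $0\le k\le n$, since
otherwise there is nothing to decide or all the problems below are infeasible.

With $g_{\min}:=\min_{1\le i\le Z}g_i$, the transformed data of~\cite{SMMY} are
\begin{align*}
\bar g_V&:=\tfrac1{4N}(g_V-g_{\min}e),&
\bar g&:=2\bar g_V^Te+(g_F-g_{\min}e)^Tc_F+g_{\min},\\
\bar c_F&:=A_{VV}e+2NA_{VF}c_F,&
\bar\theta&:=2N^2(2\theta-c_F^TA_{FF}c_F)-\tfrac12e^TA_{VV}e-2Nc_F^TA_{FV}e,
\end{align*}
and $\bar N:=2k-n$. The entries of $\bar g_V$ satisfy
$\bar g_1\ge\cdots\ge\bar g_n\ge0$. For $y\in\R^n$ and $Y\in\Sym^n$, put
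\[
f(y):=2\bar g_V^Ty+\bar g,\qquad
q(y,Y):=A_{VV}\bullet Y+2\bar c_F^Ty-2\bar\theta.
\]
These definitions record the substitution $x_V=(y+e)/(2N)$, $x_F=c_F$, under which
\begin{equation}\label{eq:subst}
\begin{gathered}
e^Ty-\bar N=2N(e^Tx-1),\qquad f(y)=g^Tx-g_{\min}(e^Tx-1),\\
q(y,yy^T)=4N^2(x^TAx-2\theta).
\end{gathered}
\end{equation}
In terms of the two polytopes
\begin{align*}
\PC&:=\{y\in[-1,1]^n:e^Ty=\bar N\},\\
\QC&:=\{Y\in\Sym^n:e^TYe=\bar N^2,\ Y_{ii}=1\mbox{ and }|Y_{ij}|\le1
\mbox{ for all }i,j\},
\end{align*}
the ED problem and its three relaxations read
\begin{align}
\OPT{ED}&=\max\{f(y):y\in\PC\cap\{-1,1\}^n,\ q(y,yy^T)\le0\},\label{eq:ED2}\\
\OPT{SDP}&:=\max\{f(y):y\in\PC,\ Y\in\QC,\ Y\succeq yy^T,\ q(y,Y)\le0\},
\label{eq:SDP}\\
\OPT{SOCP}&:=\max\{f(y):y\in\PC,\ q(y,yy^T)\le0\},\label{eq:SOCP}\\
\OPT{LP}&:=\max\{f(y):y\in\PC,\ Y\in\QC,\ q(y,Y)\le0\}.\label{eq:LP}
\end{align}
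These are problems (5), (7), (10) and (8) of~\cite{SMMY}, with two differences in
presentation. First, the SDP problem is written there with the condition
$\left(\begin{smallmatrix}1&y^T\\y&Y\end{smallmatrix}\right)\succeq O$ and without
the bounds $|y_i|,|Y_{ij}|\le1$. That condition is equivalent to $Y\succeq yy^T$
by the Schur complement, and its $2\times2$ principal minors give the bounds.
Second, the SOCP problem is written there in the variable $z=Ax$, with the
constraint $\|Bz\|\le\sqrt{2\theta}$, where $B^TB=A^{-1}$. Since
$\|Bz\|^2=x^TAx$, it agrees with \eqref{eq:SOCP} by \eqref{eq:subst}.

The comparison with the LP problem requires a condition on the data. Let
$\hat y\in\PC$ have its first $k$ entries equal to $1$ and the others equal to
$-1$, and let
\[
\hat N:=\frac{\bar N^2+n^2-2n}{4}=\binom k2+\binom{n-k}2 .
\]
This is an integer between $0$ and $\binom n2$. Among the pairs $(i,j)$ with
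$1\le i<j\le n$, let $H$ consist of $\hat N$ pairs with the smallest values of
$A_{ij}$, with ties resolved in any way.

\begin{assumption}[{\cite[Assumption~2.2]{SMMY}}]\label{as:A}
\[
4\sum_{(i,j)\in H}A_{ij}\le
2\bar\theta-2\Trace(A_{VV})+e^TA_{VV}e-2\bar c_F^T\hat y .
\]
\end{assumption}

We can now state and prove the first result.

\begin{theorem}[{\cite[Lemma~2.3]{SMMY}}]\label{th:order}
We always have $\OPT{ED}\le\OPT{SDP}\le\OPT{SOCP}$. Under Assumption~\ref{as:A},
we also have $\OPT{SOCP}\le\OPT{LP}$.
\end{theorem}

\begin{proof}
{[$\OPT{ED}\le\OPT{SDP}$]} If $y$ is feasible for \eqref{eq:ED2}, then $(y,yy^T)$
is feasible for \eqref{eq:SDP}.

{[$\OPT{SDP}\le\OPT{SOCP}$]} If $(y,Y)$ is feasible for \eqref{eq:SDP}, write
$Y-yy^T=\sum_jw_jw_j^T$. Then $q(y,yy^T)=q(y,Y)-\sum_jw_j^TA_{VV}w_j\le0$, so $y$
is feasible for \eqref{eq:SOCP}.

{[$\OPT{SOCP}\le\OPT{LP}$]} Let $\hat Y\in\Sym^n$ equal $1$ on the diagonal and at
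$(i,j)$ and $(j,i)$ for $(i,j)\in H$, and $-1$ elsewhere. The matrix $\hat Y+ee^T$
equals $2$ at these positions and $0$ elsewhere, so
\[
C\bullet\hat Y=4\sum_{(i,j)\in H}C_{ij}+2\Trace(C)-e^TCe
\qquad\mbox{for every }C\in\Sym^n.
\]
For $C=ee^T$, this gives $e^T\hat Ye=4\hat N+2n-n^2=\bar N^2$. For $C=A_{VV}$, it
shows that Assumption~\ref{as:A} is precisely the inequality
$q(\hat y,\hat Y)\le0$. Hence $(\hat y,\hat Y)$ is feasible for \eqref{eq:LP}.
Moreover, $\hat y$ maximizes $f$ over all of $\PC$: for $y\in\PC$ and
$\tau:=\bar g_{\max\{k,1\}}$, the equality $e^Ty=e^T\hat y$ gives
\[
f(\hat y)-f(y)=2\sum_{i=1}^n(\bar g_i-\tau)(\hat y_i-y_i)\ge0,
\]
as both factors are nonnegative for $i\le k$ and nonpositive for $i>k$. Thus
$\OPT{SOCP}\le f(\hat y)\le\OPT{LP}$.
\end{proof}

\begin{remark}
The first two steps are the standard arguments, which are also used
in~\cite{SMMY}. The saving is in the third step. There, \cite{SMMY} obtains a
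feasible matrix by minimizing $A_{VV}\bullet Y$ over $\QC$, transforming this LP
problem and computing its value. Our $\hat Y$ is such a minimizer, but only its
feasibility has to be checked. The proof also recovers the equality
$\OPT{LP}=f(\hat y)$ under Assumption~\ref{as:A} \cite[Remark~2.4]{SMMY}.
\end{remark}

\section{Evaluation of the SDP relaxation with a randomized algorithm}

Suppose that \eqref{eq:SDP} is feasible. By compactness it has an optimal solution
$(y^*,Y^*)$. The randomized algorithm takes unit vectors
$v^0,v^1,\ldots,v^n\in\R^{1+n}$ with Gram matrix
$\left(\begin{smallmatrix}1&(y^*)^T\\y^*&Y^*\end{smallmatrix}\right)$, draws $v$
uniformly from the unit sphere, and returns $\tilde y\in\{-1,1\}^n$ with
\[
\tilde y_i:=\sign(v^Tv^0)\,\sign(v^Tv^i),
\]
where $\sign(0):=1$. As in~\cite{SMMY}, the quantity to be bounded is
$E[f(\tilde y)]=E[2\bar g_V^T\tilde y+\bar g]$, and $\tilde y$ need not be
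feasible for \eqref{eq:ED2}. Since $\bar g_V\ge0$, the smallest and largest values
of $f$ on $[-1,1]^n$ are
\[
L:=-2\bar g_V^Te+\bar g\qquad\mbox{and}\qquad U:=2\bar g_V^Te+\bar g .
\]
The two outer bounds in the next theorem are those of \cite[Lemma~3.2]{SMMY}.

\begin{theorem}\label{th:round}
The output of the randomized algorithm satisfies
\[
\frac2\pi\OPT{SDP}+\Bigl(1-\frac2\pi\Bigr)L
\ \le\ \alpha\,\OPT{SDP}+(1-\alpha)L
\ \le\ E[f(\tilde y)]
\ \le\ \alpha\,\OPT{SDP}+(1-\alpha)U .
\]
\end{theorem}

\begin{proof}
Fix $i$, and let $\varphi\in[0,\pi]$ be the angle between $v^0$ and $v^i$, so that
$y_i^*=\cos\varphi$. The projection of $v$ onto a two-dimensional subspace
containing $v^0$ and $v^i$ has a uniformly distributed direction, and the two
signs differ when this direction lies in one of two opposite arcs of length
$\varphi$. Hence $\tilde y_i=-1$ with probability $\varphi/\pi$. The definition
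\eqref{eq:alpha}, applied to $\varphi$ and to $\pi-\varphi$ (a zero angle is
trivial), now gives
\[
1-E[\tilde y_i]=\frac{2\varphi}{\pi}\ge\alpha(1-y_i^*),\qquad
1+E[\tilde y_i]=\frac{2(\pi-\varphi)}{\pi}\ge\alpha(1+y_i^*).
\]
Multiplying by $2\bar g_i\ge0$ and summing over $i$, we obtain
\[
U-E[f(\tilde y)]\ge\alpha\,(U-\OPT{SDP}),\qquad
E[f(\tilde y)]-L\ge\alpha\,(\OPT{SDP}-L).
\]
These are the third and second inequalities. The first holds because
$\OPT{SDP}\ge L$ and because $1-\cos\varphi\le\varphi$ implies $\alpha\ge2/\pi$.
\end{proof}

\section{An example and numerical values}

One family of instances shows that $\alpha$ cannot be increased on either side of
Theorem~\ref{th:round}, and that Assumption~\ref{as:A} cannot be deleted from
Theorem~\ref{th:order}. For $0<t<1$, take
\[
Z=2,\quad N=1,\quad l=0,\quad u=e,\quad g=\begin{pmatrix}1\\0\end{pmatrix},\quad
A=\begin{pmatrix}3/2&0\\0&1\end{pmatrix},\quad2\theta=1+\frac t2 .
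\]
The ED problem has the feasible point $x=(0,1)^T$, and $L=0$, $U=1$. The points of
$\PC$ are $y=(2s-1,1-2s)^T$ with $0\le s\le1$, and $f(y)=s$. The only element of
$\QC$ is $Y=\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$. We have
$Y-yy^T=(1-y_1^2)Y\succeq O$ and $q(y,Y)=2(s-t)$. Therefore
\[
\OPT{SDP}=\OPT{LP}=t,\qquad E[f(\tilde y)]=1-\frac{\arccos(2t-1)}{\pi}.
\]

Let $\varphi_0$ attain the minimum in \eqref{eq:alpha}. Then $\varphi_0<\pi$,
because the function minimized there equals $8/9$ at $2\pi/3$ and $1$ at $\pi$.
For $t=(1-\cos\varphi_0)/2$, the expectation is $\varphi_0/\pi=\alpha t$, which is
the improved lower bound. For $t=(1+\cos\varphi_0)/2$, it is
$1-\varphi_0/\pi=\alpha t+1-\alpha$, which is the upper bound. Finally, the
quadratic constraint of \eqref{eq:SOCP} is $\frac32s^2+(1-s)^2\le1+\frac t2$. It
holds strictly at $s=t$, so $\OPT{SOCP}>\OPT{LP}$ for every $t\in(0,1)$.

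On every instance, Theorem~\ref{th:round} multiplies the distance from the lower
bound to $\OPT{SDP}$ by $(1-\alpha)/(1-2/\pi)\approx0.33418$.
Table~\ref{tab:bounds} shows the effect on the instances of
\cite[Table~1]{SMMY}. The third column is computed from this ratio, and the other
columns are taken from that table.

\begin{table}[htbp]
\centering
\caption{Bounds on the expected objective value ($N=50$)}\label{tab:bounds}
\smallskip
\begin{tabular}{r|rrr|r}
\hline
$Z$&lower bound with $2/\pi$&lower bound with $\alpha$&upper bound&$\OPT{SDP}$\\
\hline
200&16.161&22.30&30.340&25.386\\
1050&5.075&18.30&112.600&24.938\\
2045&279.259&385.39&2007.212&438.659\\
5050&5.775&30.42&806.205&42.786\\
\hline
\end{tabular}
\end{table}

\section{Conclusion and Future Directions}

We have reproved the two main theoretical results of~\cite{SMMY} by elementary
arguments. The assumption behind the ordering of the relaxations says that one
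explicit point is feasible for the LP problem. The two bounds for the randomized
algorithm come from a single inequality in one variable, and they hold with the
same optimal constant.

The example of Section~4 shows that a larger constant requires either further
hypotheses on the data or a different algorithm. For breeding applications, it
would be useful to have a rounding procedure with a comparable guarantee that
selects exactly $N$ genotypes and also controls their coancestry.

\end{document}
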